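\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{setting}[lemma]{Setting}

\begin{document}
\title{The best possible speed of stochastic\\ gradient descent: How the noise distribution\\ determines what learning rates can achieve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharp error bounds for the stochastic gradient descent (SGD) method usually concern learning rates which are fixed in advance. Here we determine the optimal convergence rate over all scalar learning rates which do not look at the current sample. For strongly convex problems whose gradient noise is bounded and has a bounded density, the optimal root mean square rate is $\max\{1/2,1/\p\}$, where $\p$ is a hitting exponent of the noise distribution. In each dimension $d\ge4$ every rate in $[1/2,\infty]$ occurs. For an open and dense set of noise distributions, in every dimension, problem-dependent learning rates make SGD converge exponentially fast. The same exponent governs rules which see only the data. If $\p<2$, one such rule makes the last iterate asymptotically efficient. If $\p>2$ and the Hessian is not a multiple of the identity, no rule does, even with full knowledge of the problem.
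\end{abstract}

\tableofcontents

\section{Introduction}

How fast the stochastic gradient descent (SGD) method converges depends on its learning rates. Jentzen and von Wurstemberger \cite{JvW} raised the problem of quantifying the best speed that the method can reach. For a quadratic problem and the learning rates $\gamma n^{-\nu}$ they proved essentially matching upper and lower bounds. The best root mean square rate in that family is $1/2$, whatever the noise distribution. Later work has treated far more general deterministic schedules (cf., e.g., \cite{Ge,KS,NNvD,Pan}). In particular, Ge et al.\ \cite{Ge} showed that, without a known horizon, every stable schedule can miss the statistically optimal error by nearly the condition number.

Learning rates are, however, often chosen during the run, from earlier gradients \cite{Kesten} or from validation data. Idealized rules which use the expected or the exact loss have been studied through moment equations \cite{LTE} and in high-dimensional limits \cite{HighLine}. Lower bounds for schedules do not cover adaptive rules. Information-theoretic bounds (cf., e.g., \cite{ABRW}) do not cover rules with side information. They also cannot distinguish SGD from averaged SGD \cite{PJ}, which is asymptotically efficient. An adaptive scalar learning rate is known to give efficiency in dimension one \cite{LR}. The multivariate theory uses matrices instead \cite{Wei}, and the last iterate is in general inefficient for the classical scalar schedules (cf., e.g., the discussion in \cite{JP}).

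This leaves two questions. What is the best convergence rate of SGD over all learning rate rules? Can a scalar learning rate alone make SGD efficient? We show that one number answers both.

Let $\M$ be the set of probability measures on $\R^d$ with mean zero, compact support, and a bounded Lebesgue density. For $\mu\in\M$ let $Z_1,Z_2,\dots$ be i.i.d.\ with law $\mu$. A \emph{controlled walk} is a process $Y_n=y+\sum_{k=1}^ng_kZ_k$ in which each $g_k\ge0$ is a measurable function of $Z_1,\dots,Z_{k-1}$. Let $h_\mu(\delta)$ be the supremum of $\P(|Y_n|\le\delta)$ over all $n\in\N$ and all controlled walks with $|y|=1$, where $|\cdot|$ is the Euclidean norm. The \emph{hitting exponent} of $\mu$ is
\begin{equation}
\p(\mu)=\liminf_{\delta\downarrow0}\frac{\ln h_\mu(\delta)}{\ln\delta}.
\end{equation}

\begin{theorem}\label{intro}
Let $d\in\N$, $\alpha>0$, $L\ge1$, $\vartheta\in\R^d$, $\xi\in\R^d\setminus\{\vartheta\}$, let $(\Omega,\F,(\F_n)_{n\ge0},\P)$ be a filtered probability space, and let $X_n$, $n\in\N$, be i.i.d.\ random variables such that $X_n$ is $\F_n$-measurable and independent of $\F_{n-1}$. Let $F$ be a loss function whose gradient $G=\nabla_\theta F$ is measurable and satisfies for all $\theta,x$ that
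\begin{equation}\label{ass}
\begin{gathered}
|G(\vartheta,x)|\le L,\qquad |G(\theta,x)-G(\vartheta,x)|\le L|\theta-\vartheta|,\\
\langle\theta-\vartheta,\E[G(\theta,X_1)]\rangle\ge\alpha|\theta-\vartheta|^2,
\end{gathered}
\end{equation}
and assume that
\begin{equation}\label{dens}
\text{for every $\theta\in\R^d$ the law of $G(\theta,X_1)$ has a density bounded by $L$.}
\end{equation}
Let $Z_n=-G(\vartheta,X_n)$, let $\mu$ be the law of $Z_1$, and let $\A$ be the set of all sequences $\gamma=(\gamma_n)_{n\in\N}$ of $[0,\infty)$-valued random variables such that $\gamma_n$ is $\F_{n-1}$-measurable. For $\gamma\in\A$ let
\begin{equation}\label{sgd}
\Theta_0=\xi,\qquad\Theta_n=\Theta_{n-1}-\gamma_nG(\Theta_{n-1},X_n),
\end{equation}
and let $e_n=\inf_{\gamma\in\A}(\E[|\Theta_n-\vartheta|^2])^{1/2}$. Then
\begin{enumerate}[(i)]
\item\label{i1} it holds, with $1/0=\infty$, that
\[
\lim_{n\to\infty}\frac{-\ln e_n}{\ln n}=\max\Big\{\frac12,\frac1{\p(\mu)}\Big\},
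\]
and
\item\label{i2} there is a subset of $\M$, which depends only on $d$, is open for the Wasserstein distance, and is dense for the total variation distance, such that whenever $\mu$ belongs to it there are $\gamma\in\A$ and $c,C>0$ with $\E[|\Theta_n-\vartheta|^2]\le Ce^{-cn}$ for all $n\in\N$.
\end{enumerate}
Assume further that $\theta\mapsto\E[G(\theta,X_1)]$ has derivative $H$ at $\vartheta$, let $\Theta_n^*=\vartheta+\frac1nH^{-1}\sum_{k=1}^nZ_k$, and call a sequence $(T_n)$ \emph{efficient} if $\sqrt n(T_n-\Theta_n^*)\to0$ in probability. Then
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item\label{i3} if $\p(\mu)<2$, if $U$ is $\F_0$-measurable and uniform on $[0,1]$, and if $T_n=T_n(X_1,\dots,X_n)$ are efficient estimators with $\ln(n)|T_n-\vartheta|\to0$ a.s., then there is $\gamma\in\A$ for which $(\Theta_n)$ is efficient, where $\gamma_n$ is computed from $\xi$, $G$, $U$, and $(X_k,T_k)_{k<n}$ by a rule which does not depend on the law of $X_1$, and
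\item\label{i4} if $\p(\mu)>2$ and $H$ is not a multiple of the identity, then there are $C,\eta>0$ such that for all $\gamma\in\A$, $n\in\N$, $\delta>0$ it holds that
\[
\P\big(\sqrt n\,|\Theta_n-\Theta_n^*|\le\delta\big)\le C(\delta+n^{-1/2})^\eta .
\]
\end{enumerate}
\end{theorem}

We deduce Theorem~\ref{intro} in Subsection~\ref{s:main}. It covers the loss $F(\theta,x)=\frac\alpha2|\theta-x|^2$ of \cite{JvW} whenever $X_1$ is bounded and has a bounded density. Efficiency is meant in the usual sense of asymptotic statistics \cite[Section 25.3]{vdV}. It implies a central limit theorem with the Polyak--Ruppert covariance $H^{-1}\operatorname{Cov}(Z_1)H^{-1}$. In item~\eqref{i3} one can always take $T_n=\Theta_n^*$, which is the sample mean in the model of \cite{JvW}. If the functions $F(\cdot,x)$ are uniformly smooth and strongly convex, one can take the empirical risk minimizer (cf.\ \cite[Theorem 5.21]{vdV}).

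Proposition~\ref{values} describes the regimes. One always has $\p(\mu)\le\max\{d-2,0\}$, with equality for elliptically symmetric noise. For noise with i.i.d.\ coordinates, $\p(\mu)$ tends to infinity with the dimension. For such problems in high dimension, no amount of side information improves the rate $1/2$ of \cite{JvW}, and no learning rate can replace averaging unless $H$ is scalar. On the other hand, $\p$ takes every value between $0$ and $\max\{d-2,0\}$, and an arbitrarily small change of $\mu$ in total variation permits exponential convergence. The reason is that a step as long as the current error feels the fine structure of the noise. If the noise has sharp peaks, rare lucky steps shrink the error by a huge factor, while the other steps enlarge it by a bounded factor. The same mechanism gives linear convergence for finite sums, without interpolation and without variance reduction (Corollary~\ref{finite}). Diffusion approximations of SGD retain only the covariance of the noise, so they cannot detect these effects.

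Some limits of the theorem should be stated. The class $\A$ permits validation data, randomization, and knowledge of $\vartheta$. It excludes dependence on the current sample, as in stochastic line search. The rules which attain items~\eqref{i1} and~\eqref{i2} use $\vartheta$ and $\mu$, and in item~\eqref{i1} also the horizon. They mark the limit of what lower bounds can say about \eqref{sgd}. Neither they nor the rule in item~\eqref{i3} are proposed for practical use, and the constants can be very poor in high dimension. We leave open whether efficiency is attainable when $\p(\mu)=2$.

Several of our tools have a history. The number $\p(\mu)$ is a discrete relative of the scaling exponent of a fully nonlinear elliptic operator \cite{ASS}. The central step, Proposition~\ref{alt}, is a Harnack-type estimate for walks which choose their own step length. It adapts the method of Krylov and Safonov \cite{KrS}, including the use of a Monge--Amp\`ere barrier (cf.\ also \cite{CS}). The shrinking barrier behind item~\eqref{i4} is in the spirit of the work \cite{AZ,GPZ} on controlled martingales.

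Section~\ref{s:basic} contains the setting and the theory of the hitting exponent. Section~\ref{s:up} constructs learning rates and gives the upper bounds. Section~\ref{s:low} gives the lower bounds and combines the results.

\section{Basic properties of SGD and of the hitting exponent}\label{s:basic}

The purpose of this section is to describe $\p(\mu)$ from both sides. Above $\p(\mu)$ there is a finite steering plan, and below it there is a smooth Lyapunov function (Proposition~\ref{alt} and Lemma~\ref{smooth}). Both are stable under perturbation, which will allow us to pass from controlled walks to SGD.

\subsection{Setting}

\begin{setting}\label{setting}
Let $d,\alpha,L,\vartheta,\xi,(\F_n),(X_n),G,(Z_n),\mu,\A,(\Theta_n),(e_n)$ be as in Theorem~\ref{intro}, assume \eqref{ass}, and write $x_n=\Theta_n-\vartheta$. Condition \eqref{dens} is assumed only where it is mentioned.
\end{setting}

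Letting $\theta\to\vartheta$ in \eqref{ass} shows that $\E[Z_1]=0$, so \eqref{dens} implies $\mu\in\M$. When we consider a measure $\mu\in\M$ on its own, $Z$ has law $\mu$ and $L\ge1$ bounds both $|Z|$ and the density.

We write $B(y,r)$ for open balls, $[y]=1+|y|$, and $\W$ for the Wasserstein-1 distance. For a compactly supported probability measure $\nu$ and $g\ge0$ let
\[
(P_g^\nu v)(y)=\int v(y+gz)\,\nu(dz),\qquad P_g=P_g^\mu .
\]
The letters $c,C$ denote positive constants which may change from line to line. They may depend on the problem and on fixed parameters, but not on $n$, $y$, $g$, $\delta$, or $\gamma$. We write $u\asymp v$ if $cv\le u\le Cv$. Positive functions which are homogeneous of negative degree take the value $\infty$ at $0$.

\subsection{Elementary estimates}

\begin{lemma}\label{drift}
Assume Setting~\ref{setting}. On the event $\{\gamma_n\le\alpha/(2L^2)\}$ it holds that
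\begin{equation}\label{onestep}
\E[|x_n|^2\mid\F_{n-1}]\le(1-\alpha\gamma_n)|x_{n-1}|^2+2L^2\gamma_n^2 .
\end{equation}
Moreover, $e_n\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{drift}]
Expand the square and use \eqref{ass} together with $|G(\theta,x)|^2\le2L^2(1+|\theta-\vartheta|^2)$. For $\gamma_n=2/(\alpha(n+n_0))$ with $n_0$ large, the usual induction gives $\E[|x_n|^2]\le C/(n+n_0)$.
\end{proof}

\begin{lemma}\label{negmom}
Let $a\in(0,d)$ and let $\tilde Z$ have a density bounded by $L$. Then $\E[|y+g\tilde Z|^{-a}]\le Cg^{-a}$. If also $|\tilde Z|\le2L$, then
\[
\E\big[|y+g\tilde Z|^{-a}\big]\le C\max\{|y|,g\}^{-a},\qquad
\E\big[[y+g\tilde Z]^{-a}\big]\le C\max\{[y],g\}^{-a}.
\]
The constants depend only on $a,d,L$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{negmom}]
For $g>0$ we have $\E[|y/g+\tilde Z|^{-a}]\le1+L\int_{B(0,1)}|z|^{-a}dz$. If $|\tilde Z|\le2L$ and $g\le|y|/(4L)$, then $|y+g\tilde Z|\ge|y|/2$. Finally, $[z]^{-a}\le\min\{1,|z|^{-a}\}$.
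\end{proof}

\subsection{Plans and barriers}

A \emph{plan} $\pi=(w,\Gamma,N)$ consists of a Lipschitz function $w\colon\R^d\to\R$, a finite nonempty set $\Gamma\subset[0,\infty)$, and $N\in\N$. For a compactly supported probability measure $\nu$ put
\[
w_0^\nu=w,\qquad w_{i+1}^\nu=\max_{g\in\Gamma}P_g^\nu w_i^\nu,\qquad\val_\pi(\nu)=\min_{|y|=1}w_N^\nu(y).
\]
Thus $w_N^\nu(y)$ is the largest value of $\E[w(Y_N)]$ for a walk from $y$ with noise law $\nu$ and controls in $\Gamma$. It is attained by choosing the smallest maximizer at each step. Every $w_i^\nu$ has Lipschitz constant at most $\operatorname{Lip}(w)$. Hence, with $K_\pi=N\operatorname{Lip}(w)\max\Gamma$,
\begin{equation}\label{lip}
|\val_\pi(\nu)-\val_\pi(\nu')|\le K_\pi\W(\nu,\nu').
\end{equation}

We use two kinds of plans. For $p>0$ and $N\in\N$ let
\[
\pi(p,N)=\big(\min\{|\cdot|^{-p},N\},\ [0,N]\cap2^{-N}\mathbb Z,\ N\big).
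\]
A plan is \emph{logarithmic} if $w=-\ln\max\{|\cdot|,\eta\}$ for some $\eta\in(0,1)$. Let $\Op$ be the set of all $\nu$ such that $\val_\pi(\nu)>1$ for some logarithmic plan $\pi$. By \eqref{lip}, $\Op$ is open for $\W$.

A \emph{$p$-barrier} for $\mu$ is a measurable function $V\asymp|\cdot|^{-p}$ such that $P_gV\le V$ for all $g\ge0$.

\begin{lemma}\label{easy}
Let $\mu\in\M$ and $p>0$. Then
\begin{enumerate}[(i)]
\item $0\le\p(\mu)\le\max\{d-2,0\}$,
\item if there is a $p$-barrier, then $\p(\mu)\ge p$,
\item if $\val_{\pi(p,N)}(\mu)>1$ for some $N$, then $\p(\mu)\le p$, and
\item if $\mu\in\Op$, then $\p(\mu)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{easy}]
For (i), use a constant control until the walk enters $B(0,\delta)$ and the control $0$ afterwards. Let the constant tend to $0$. By Donsker's theorem, $h_\mu(\delta)$ is at least the probability that a Brownian motion with covariance $\operatorname{Cov}(Z)$, started at a unit vector, hits $B(0,\delta)$. For $\delta\le1$ this is at least $c\delta^{\max\{d-2,0\}}$.

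For (ii), $V(Y_n)$ is a supermartingale, so $h_\mu(\delta)\le C\delta^p$.

If $p<\p(\mu)$, integrating the tail bound shows that $\E[|Y_n|^{-p}]$ is bounded over all $n$ and all controlled walks with $|y|=1$. In case (iii), the rescaled optimal control gives $\E[|Y_N|^{-p}]\ge A|y|^{-p}$ for all $y\ne0$, with a constant $A>1$. In case (iv), Jensen's inequality gives the same for every $p>0$, with $A=e^p$. Repetition yields $\E[|Y_{jN}|^{-p}]\ge A^j$ for $|y|=1$. Hence $p\ge\p(\mu)$.
\end{proof}

\subsection{An alternative for controlled walks}

The definition of $h_\mu$ involves the most favourable starting point and an unbounded number of steps. The next result shows that neither matters.

We use the following theorem of Aleksandrov (see \cite[Theorems 1.4.2 and 1.6.2]{Gut}). If $D$ is an open ball and $A\subset D$ is a Borel set, then there is a continuous convex function $\varphi\le0$ on $\overline D$ whose subdifferential satisfies
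\begin{equation}\label{MA}
\vol(\partial\varphi(S))=\vol(S\cap A)\text{ for all Borel }S\subset D,\qquad
|\varphi|\le C_d\operatorname{diam}(D)\vol(A)^{1/d}.
\end{equation}

\begin{prop}\label{alt}
Let $\mu\in\M$ and $p\in(0,d)$. Then either there is a $p$-barrier, or $\val_{\pi(p,N)}(\mu)\to\infty$ as $N\to\infty$. The first case holds if $p<\p(\mu)$ and the second if $p>\p(\mu)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{alt}]
The last sentence follows from the first claim and Lemma~\ref{easy}. Let $v_0=|\cdot|^{-p}$ and $v_{n+1}=\sup_{g\ge0}P_gv_n$. These functions increase with $n$ and are homogeneous of degree $-p$. They are lower semicontinuous by Fatou's lemma, and $M_n=\sup_{|y|=1}v_n(y)$ is finite by Lemma~\ref{negmom}. The limit $V=\sup_nv_n$ satisfies $P_gV\le V$. Let $I=\int_{B(0,1)}V$.

\emph{Step 1: the case $I=\infty$.} Normalized sums of i.i.d.\ centered vectors with a bounded density and finite variance have densities which converge uniformly to the Gaussian density \cite[Theorem 19.1]{BR}. So some convolution power $\mu^{*m}$ has density at least $c$ on $B(0,1)$. For any $y$ and $g=1+|y|$ we get $V(y)\ge P_g^mV(y)\ge cg^{-d}I=\infty$.

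The continuous functions $w_N^\mu$ belonging to the plans $\pi(p,N)$ increase with $N$. Their limit $V'$ satisfies $V'\ge v_0$. It also satisfies $P_gV'\le V'$, first for dyadic $g$ and then, by Fatou's lemma, for all $g$. By induction $V'\ge v_n$ for all $n$, so $V'\equiv\infty$. Compactness of the unit sphere gives $\val_{\pi(p,N)}(\mu)\to\infty$.

From now on let $I<\infty$. We show that $\sup_nM_n<\infty$, so that $V$ is a $p$-barrier.

\emph{Step 2: the set where $v_n$ is large.} Fix $r\in(0,1/4)$ with $(1-2r)^{-p}\le9/8$. Given $n$, let $M=\frac98M_n$ and choose a unit vector $y_0$ with $v_n(y_0)\ge\frac45M$. Then $v_n\le M$ on $D=B(y_0,2r)$. By Markov's inequality, $E=\{y\in D:v_n(y)>M/4\}$ has volume at most $C/M$. Call a ball $B(y,gL)\subset D$ \emph{heavy} if
\[
\vol(E\cap B(y,gL))\ge g^d/(4L).
\]
By Vitali's covering lemma, the union $A$ of all heavy balls has volume at most $C\vol(E)$. The function $\varphi$ from \eqref{MA} therefore satisfies $|\varphi|\le CM^{-1/d}$.

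\emph{Step 3: $\varphi$ increases on heavy balls.} Let $\Sigma=\operatorname{Cov}(Z)$ and $\kappa=\lambda_{\min}(\Sigma)/L\in(0,L]$. We claim that every heavy ball $B(y,gL)$ satisfies
\begin{equation}\label{gain}
P_g\varphi(y)\ge\varphi(y)+\kappa^2g^2/8 .
\end{equation}
Take $\zeta\in\partial\varphi(y)$ and put $\tilde\varphi(z)=g^{-2}(\varphi(y+gz)-\varphi(y)-g\langle\zeta,z\rangle)$. This function is convex and nonnegative, and $\vol(\partial\tilde\varphi(S))=\vol(S)$ for Borel sets $S\subset B(0,L)$. For $|z|<\kappa$, the weight $1+\langle\Sigma^{-1}z,Z\rangle$ lies in $[0,2]$, has mean one, and gives $Z$ the mean $z$. Jensen's inequality yields $\tilde\varphi(z)\le2\E[\tilde\varphi(Z)]$. So all subgradients of $\tilde\varphi$ on $B(0,\kappa/2)$ have norm at most $4\E[\tilde\varphi(Z)]/\kappa$. Comparing volumes, this number is at least $\kappa/2$. This is \eqref{gain}.

\emph{Step 4: comparison.} On $D$ let
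\[
\psi(y)=\frac M2\Big(1+\frac{|y-y_0|^2}{r^2}-\frac{8L^2}{\kappa^2r^2}\varphi(y)\Big)\ge\frac M2 .
\]
We show by induction that $v_k\le\psi$ on $D$ for all $k\le n$, provided that $M$ exceeds a constant independent of $n$. This is clear for $k=0$. Suppose that it holds for some $k<n$. On $D\setminus B(y_0,r)$ we have $v_{k+1}\le M\le\psi$. For $y\in B(y_0,r)$ and $g>0$ there are three cases.
\begin{itemize}
\item If $gL\ge r$, then $P_gv_k(y)\le Lg^{-d}(2+gL)^{d-p}I\le C\le M/2$.
\item If $gL<r$ and $B(y,gL)$ is not heavy, then $\P(y+gZ\in E)\le1/4$. Hence $P_gv_k(y)\le M/4+M/4$.
\item If $gL<r$ and $B(y,gL)$ is heavy, then \eqref{gain} and $\E[Z]=0$ give $P_gv_k(y)\le P_g\psi(y)\le\psi(y)$.
\end{itemize}
Thus $v_{k+1}\le\psi$ on $D$. At $y_0$ we obtain $\frac45M\le\frac M2(1+CM^{-1/d})$, which bounds $M$ independently of $n$.
\end{proof}

\subsection{Smooth and strict barriers}

The barrier just constructed may be rough. A small loss in the exponent buys both smoothness and a strict inequality.

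\begin{lemma}\label{smooth}
Let $\mu\in\M$ and $0<q<\p(\mu)$. Then there is a positive function $W\in C^2(\R^d\setminus\{0\})$, homogeneous of degree $-q$, such that for all $y\ne0$ and $g\ge0$ it holds that
\[
P_gW(y)\le\big(1-c\min\{1,g/|y|\}^2\big)W(y).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{smooth}]
Write $s=\min\{1,g/|y|\}$. Choose $p\in(q,\p(\mu))$ and $\beta\in(0,1)$ with $a:=q/\beta<p\beta$. Let $\bar V$ be the convolution of a $p$-barrier with a smooth compactly supported probability density. Then $P_g\bar V\le\bar V$, $\bar V\asymp[\cdot]^{-p}$, and $|D\bar V|+|D^2\bar V|\le C\bar V$. For $R\ge1$ put
\[
\chi_R(y)=(1+|y|^2/R^2)^{-1/(1-\beta)},\qquad\Psi_R=\bar V^\beta\chi_R^{1-\beta}.
\]
Constants without a subscript will not depend on $R$.

H\"older's inequality gives $P_g\Psi_R\le\bar V^\beta(P_g\chi_R)^{1-\beta}$. If $g\le|y|/(2L)$, Taylor's formula and $\E[Z]=0$ give $P_g\chi_R(y)\le\chi_R(y)(1+Cg^2/(R^2+|y|^2))$. Otherwise $s\ge1/(2L)$, and we use $P_g\chi_R\le1$. In both cases
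\begin{equation}\label{excess}
P_g\Psi_R(y)-\Psi_R(y)\le Cs^2[y]^{-p\beta}\frac{|y|^2}{R^2+|y|^2}.
\end{equation}

Define $W_R(y)=\int_0^\infty t^{a-1}\Psi_R(ty)\,dt$. The derivatives of $\Psi_R$ up to order two are bounded by $C_R[y]^{-p\beta-2}$, and $a<p\beta$. Hence $W_R$ is $C^2$ away from $0$. It is homogeneous of degree $-a$, and $W_R\ge W_1\ge c$ on the unit sphere. Apply \eqref{excess} to $(ty,tg)$ and integrate. By dominated convergence,
\begin{equation}\label{almost}
P_gW_R(y)\le(1+\varepsilon_Rs^2)W_R(y),\qquad\text{where }\lim_{R\to\infty}\varepsilon_R=0 .
\end{equation}

Now let $|y|=1$, $g>0$, $\kappa\in(0,1)$, and $Q=W_R(y+gZ)/W_R(y)$. By homogeneity, the set $S=\{z:|\ln(W_R(z)/W_R(y))|\le\kappa s\}$ meets each ray from the origin in an interval of logarithmic length $2\kappa s/a$. The directions of the rays which meet $B(y,gL)$ have surface measure at most $Cs^{d-1}$. In polar coordinates we obtain
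\[
\vol(S\cap B(y,gL))\le C\kappa s^d(1+gL)^d\le C\kappa g^d .
\]
So we can fix $\kappa$, independently of $R$, such that $\P(|\ln Q|>\kappa s)\ge1/2$. For all $u>0$ we have $u^\beta\le1+\beta(u-1)-c\min\{1,|\ln u|^2\}$. With \eqref{almost} this gives $\E[Q^\beta]\le1+(\varepsilon_R-c\kappa^2/2)s^2$. The function $W=W_R^\beta$ with $R$ large has the required properties.
\end{proof}

\subsection{Values of the hitting exponent}

\begin{prop}\label{values}
\begin{enumerate}[(i)]
\item If $d\ge3$ and $\mu\in\M$ is a linear image of a rotation invariant law, then $\p(\mu)=d-2$.
\item If $\mu_1$ is a centered law on $\R$ with compact support and bounded density, then $\p(\mu_1^{\otimes d})\to\infty$ as $d\to\infty$.
\item If a compactly supported law $\nu$ has atoms $z_1,\dots,z_N$ whose nonnegative linear combinations fill $\R^d$, then $\nu\in\Op$.
\item The set $\Op\cap\M$ is dense in $\M$ for the total variation distance.
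\item The function $\p$ maps $\M$ onto $[0,\max\{d-2,0\}]$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{values}]
(i) Let $A$ be the linear map, which is invertible. The Newtonian kernel is superharmonic, so $|A^{-1}y|^{2-d}$ is a $(d-2)$-barrier. Now apply Lemma~\ref{easy}.

(ii) By scaling we may assume that $\mu_1$ has variance one. Let $K\ge1$ bound its support and its density, and fix $a\ge1$. In this part constants do not depend on $d$. For $|y|=1$ put $t=g\sqrt d$, $s=\min\{1,t\}$, and $u=|y+gZ|^2/(1+t^2)$. Then $\E[u]=1$ and
\[
\operatorname{Var}(u)\le\frac{8t^2+2K^4t^4}{d(1+t^2)^2}\le\frac{Cs^2}d .
\]
If $t\le1/(2K)$, then $u\ge1/5$. Otherwise the density bound $K^d$ and $\vol(B(0,\sqrt d))\le(2\pi e)^{d/2}$ give $\P(u\le v)\le(C_1v)^{d/2}$ for all $v>0$. Let $v_0=\min\{1/6,1/(4C_1)\}$. In both cases $\E[u^{-a}1_{\{u\le v_0\}}]\le Cs^22^{-d}$ for $d\ge2a+2$. Since
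\[
u^{-a}\le1-a(u-1)+C(u-1)^2+u^{-a}1_{\{u\le v_0\}},
\]
we get $\E[|y+gZ|^{-2a}]\le(1+t^2)^{-a}(1+Cs^2/d)\le1$ for large $d$. Then $|\cdot|^{-2a}$ is a barrier, and $a$ was arbitrary.

(iii) There is $K$ such that every unit vector $y$ equals $-\sum_ig_iz_i$ with $g_i\in[0,K]$. Given $\eta\in(0,1)$, choose a finite set $\Gamma\subset[0,K]$ so fine that $|y+\sum_ig_iz_i|\le\eta$ can always be achieved with $g_i\in\Gamma$. With these deterministic controls, $|Y_N|\le\eta$ with probability at least $\prod_i\nu(\{z_i\})$. Moreover, $|Y_N|\le C$ surely, with $C\ge1$ independent of $\eta$. The value of the logarithmic plan is thus at least $\ln(1/\eta)\prod_i\nu(\{z_i\})-\ln C$. This exceeds $1$ for small $\eta$.

(iv) Let $\sigma$ be uniform on the $2d$ signed coordinate vectors. For $\mu\in\M$ and $t\in(0,1)$, item (iii) gives $(1-t)\mu+t\sigma\in\Op$. Since $\Op$ is open, we may replace $\sigma$ by its convolution with the uniform law on a small centered ball. The resulting measure lies in $\Op\cap\M$ and within total variation distance $t$ of $\mu$.

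(v) Let $d\ge3$. Take $\mu_0$ uniform on $B(0,1)$, take $\mu_1\in\Op\cap\M$, and put $\mu_t=(1-t)\mu_0+t\mu_1$. It suffices to show that $t\mapsto\p(\mu_t)$ is continuous. Upper semicontinuity follows from Proposition~\ref{alt}, \eqref{lip}, and Lemma~\ref{easy}(iii). For $0<q<\p(\mu_t)$ let $W$ be given by Lemma~\ref{smooth}. Taylor's formula for $g\le c|y|$, and Lemma~\ref{negmom} otherwise, give $|P_g^{\mu_i}W-W|(y)\le C\min\{1,g/|y|\}^2W(y)$ for $i=0,1$. Hence $W$ is a $q$-barrier for $\mu_{t'}$ whenever $t'$ is close to $t$. This proves lower semicontinuity.
\end{proof}

\section{Upper error estimates for the SGD method}\label{s:up}

In this section we turn plans into learning rates. Lemma~\ref{round} is the common ingredient of the exponential bound (Proposition~\ref{exp}), the polynomial bound (Proposition~\ref{steer}), and the efficient rule (Proposition~\ref{eff}).

\subsection{Executing a plan}

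Let $\pi=(w,\Gamma,N)$ be a plan, let $\nu$ be a compactly supported law, and let $T\in\R^d$. Suppose that $r=|\Theta_k-T|>0$. A \emph{$(\pi,\nu)$-round towards $T$} consists of $N$ steps of SGD with $\gamma_{k+i}=rg_i$, where $g_i$ is the smallest maximizer over $g\in\Gamma$ of
\[
(P_g^\nu w_{N-i}^\nu)\big((\Theta_{k+i-1}-T)/r\big).
\]

\begin{lemma}\label{round}
Assume Setting~\ref{setting}. If $\rho\le1$, $r\le\rho$, and $|T-\vartheta|\le\rho$, then $|\Theta_{k+i}-T|\le Cr$ throughout the round, and
\[
\E\big[w\big((\Theta_{k+N}-T)/r\big)\bigm|\F_k\big]\ge\val_\pi(\nu)-K_\pi\W(\nu,\mu)-C\rho .
\]
Here $C$ depends only on $\pi$ and $L$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{round}]
Let $\bar g=\max\Gamma$. By \eqref{ass}, $|\Theta_{k+i}-T|\le(1+\bar gL)|\Theta_{k+i-1}-T|+2\bar gLr$, which gives the first claim. Consequently the conditional law of $-G(\Theta_{k+i-1},X_{k+i})$ is within Wasserstein distance $\W(\nu,\mu)+C\rho$ of $\nu$. So each step lowers the conditional mean of $w_{N-i}^\nu((\Theta_{k+i}-T)/r)$ by at most $\operatorname{Lip}(w)\bar g(\W(\nu,\mu)+C\rho)$. Sum over $i$.
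\end{proof}

\subsection{Exponential upper error estimates}

\begin{prop}\label{exp}
Assume Setting~\ref{setting} and $\mu\in\Op$. Then there is $\gamma\in\A$ such that $\E[|x_n|^2]\le Ce^{-cn}$ for all $n\in\N$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{exp}]
Let $\pi$ be a logarithmic plan with parameters $\eta,N$ and $\val_\pi(\mu)>1$. Fix $\rho\in(0,1]$ such that $C\rho\le1/2$ in Lemma~\ref{round}. Divide time into blocks of $N$ steps, and let $x$ and $x'$ be the errors at the beginning and the end of a block. In the next paragraph, expectations are conditional on the past of the block.

If $x=0$, use the learning rate $0$. If $0<|x|\le\rho$, perform a $(\pi,\mu)$-round towards $\vartheta$. Then $Q=\max\{|x'|/|x|,\eta\}$ lies in $[\eta,C]$ and $\E[\ln Q]\le-1/2$. Hence $\E[Q^\beta]\le1-\beta/2+C\beta^2\le1-\beta/4$ for a small fixed $\beta\in(0,1)$. If $|x|>\rho$, take one step with a small fixed learning rate and $N-1$ steps with learning rate $0$. Then \eqref{onestep} gives $\E[|x'|^2]\le(1-c)|x|^2$. In all cases, using Jensen's inequality in the last one,
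\[
\E[|x'|^\beta]\le(1-c)|x|^\beta,\qquad\E[|x'|^2]\le(1-c)|x|^2+C|x|^\beta .
\]

The first inequality gives exponential decay of $\E[|x_{jN}|^\beta]$, and the second then gives exponential decay of $\E[|x_{jN}|^2]$. Within a block the second moment grows by at most a constant factor.
\end{proof}

\begin{cor}\label{finite}
Let $f_1,\dots,f_m\colon\R^d\to\R$ have Lipschitz gradients, let $\sum_if_i$ be strongly convex with minimizer $\vartheta$, and assume that the vectors $\nabla f_i(\vartheta)$ span $\R^d$. Then SGD with i.i.d.\ uniformly sampled indices satisfies $\E[|\Theta_n-\vartheta|^2]\le Ce^{-cn}$ for some $\gamma\in\A$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{finite}]
The vectors $-\nabla f_i(\vartheta)$ span $\R^d$ and sum to zero, so their nonnegative combinations fill $\R^d$. Apply Propositions~\ref{values}(iii) and~\ref{exp}.
\end{proof}

\subsection{Polynomial upper error estimates}

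Let $\pi=\pi(p,N)$, let $\nu$ and $T$ be as above, and let $m\ge3$ be an integer. Put
\[
\ell=\lceil\ln m\rceil,\qquad\rho=1/\ell,\qquad\delta=(\ell^9/m)^{1/p}.
\]
The \emph{steering rule} for $(\pi,\nu,T,m)$ makes at most $\lfloor m/(2\ell^6)\rfloor$ attempts. Each attempt has two phases.
\begin{enumerate}[(a)]
\item Use the learning rate $\ell^{-3}$ until $|\Theta-T|\le\rho/2$. If this has not happened after $\ell^6$ steps, \emph{abort} the whole procedure.
\item Perform $(\pi,\nu)$-rounds towards $T$ as long as $\delta<|\Theta-T|\le\rho$ holds between rounds, but at most $\ell^2$ of them. The attempt \emph{succeeds} if it ends with $|\Theta-T|\le\delta$, and it \emph{fails} otherwise.
\end{enumerate}
After a success, an abort, or the last attempt, the learning rate is $0$. If $N\le\ell^4$, the attempts take at most $m$ steps in total. If $N>\ell^4$, we let the rule do nothing.

\begin{prop}\label{steer}
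Assume Setting~\ref{setting} and let $\pi=\pi(p,N)$. There is $m_0$, depending only on $\pi,\alpha,L$, with the following property. If $m\ge m_0$ and
\begin{equation}\label{good}
\val_\pi(\nu)\ge3,\qquad K_\pi\W(\nu,\mu)\le\tfrac12,\qquad|T-\vartheta|\le\tfrac1{4\ell},
\end{equation}
then the steering rule satisfies, for every initial error $x_0\in\R^d$,
\[
\E[|\Theta_m-T|^2]\le2(1+|x_0|^2)(\ell^9/m)^{2/p}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{steer}]
Let $m$ be large. During phase (a) we have $|\Theta-\vartheta|\ge\rho/4$. By \eqref{onestep}, each of its steps multiplies the squared error by at most $1-\alpha\ell^{-3}/2$ in conditional mean. By Lemma~\ref{round}, a failed attempt ends at distance at most $C$ from $T$ and from $\vartheta$. At an abort we have $|\Theta-T|\le2|\Theta-\vartheta|$. Hence aborts contribute at most $4me^{-\alpha\ell^3/2}(C+|x_0|^2)$ to $\E[|\Theta_m-T|^2]$.

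Next consider a phase (b) which does not succeed at once, and condition on its past. Let $r_j$ be the distance to $T$ after $j$ rounds, let $\tau$ be the number of rounds performed, and put
\[
S_j=\big(\min\{r_j^{-p},N\delta^{-p}\}-\rho^{-p}\big)_+ .
\]
On $\{j<\tau\}$, Lemma~\ref{round} and \eqref{good} show that the conditional mean of $S_{j+1}$ is at least $2r_j^{-p}-\rho^{-p}\ge2S_j$. So $2^{-(j\wedge\tau)}S_{j\wedge\tau}$ is a submartingale. If the attempt fails, then $S_\tau=0$ or $\tau=\ell^2$. Therefore
\[
2\le(2^p-1)\rho^{-p}\le S_0\le N\delta^{-p}\big(\P(\text{success})+2^{-\ell^2}\big).
\]
Thus each phase (b) succeeds with conditional probability at least $\ell^9/(Nm)$. The probability that all attempts fail is then at most $e^{-\ell^3/(4N)}$. Altogether,
\[
\E[|\Theta_m-T|^2]\le\delta^2+4me^{-\alpha\ell^3/2}(C+|x_0|^2)+Ce^{-\ell^3/(4N)}.
\]
Both exponentials decay faster than every power of $m$, which gives the claim.
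\end{proof}

\subsection{An efficient data-driven learning rate}

\begin{prop}\label{eff}
Item~\eqref{i3} of Theorem~\ref{intro} holds.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{eff}]
\emph{Step 1: the rule.} Let $t_j=\lceil e^{\sqrt{j+U}}\rceil$ and $m_j=\lfloor e^{\sqrt j}/j\rfloor$. For $j$ beyond an absolute constant we have $m_j\ge3$ and $t_j+m_j\le t_{j+1}$, and we use only these $j$. Enumerate the plans $\pi(p,N)$ with $p\in\mathbb Q\cap(0,2)$ and $N\in\N$.

At time $t_j$ let $\nu_j$ be the empirical law of the vectors $-G(T_{t_j},X_k)$, $k\le t_j$. Among the first $j$ plans select the first one, $\pi_j$, with $\val_{\pi_j}(\nu_j)\ge3$. If there is one, run the steering rule for $(\pi_j,\nu_j,T_{t_j},m_j)$ during the next $m_j$ steps. All other learning rates are $0$.

\emph{Step 2: the steering works eventually.} Empirical laws converge weakly a.s., so \eqref{ass} and $T_n\to\vartheta$ give $\W(\nu_j,\mu)\to0$ a.s. Since $\p(\mu)<\min\{2,d\}$, Proposition~\ref{alt} provides a plan in the list with value at least $4$ at $\mu$. Let $\Pi$ be the finite set of plans up to and including this one. Let $D_j\in\F_{t_j}$ be the event that $\pi_j$ exists, lies in $\Pi$, and satisfies \eqref{good} together with $\nu_j,T_{t_j},m_j$. By \eqref{lip} and $\ln(n)|T_n-\vartheta|\to0$, a.s.\ $D_j$ occurs for all large $j$.

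Choose $b>1/2$ with $b<1/p$ for all $\pi(p,N)\in\Pi$. Apply Proposition~\ref{steer} and Markov's inequality conditionally on $\F_{t_j}$. For large $j$, the probability that $D_j$ occurs and
\begin{equation}\label{track}
|\Theta_{t_j+m_j}-T_{t_j}|\le m_j^{-b}(1+|x_{t_j}|)
\end{equation}
fails is at most $m_j^{-c}$. This is summable, so a.s.\ \eqref{track} holds for all large $j$. As $\Theta_{t_{j+1}}=\Theta_{t_j+m_j}$, the sequence $(x_{t_j})$ is a.s.\ bounded. Since $m_j=t_{j+1}^{1-o(1)}$, we conclude that
\begin{equation}\label{track2}
\sqrt{t_{j+1}}\,|\Theta_{t_j+m_j}-T_{t_j}|\to0\quad\text{a.s.}
\end{equation}

\emph{Step 3: deterministic times.} For large $n$ let $j=j(n)$ satisfy $t_j\le n<t_{j+1}$. If $n<t_j+m_j$, then $0\le\ln n-\sqrt{j+U}\le1/j$, so the fractional part of $(\ln n)^2-U$ is at most $C/\ln n$. Hence $\Theta_n=\Theta_{t_j+m_j}$ with probability tending to one.

Given $U$, which is independent of the data, $t_{j(n)}$ is deterministic and $t_{j(n)}/n\to1$. Also $\E[|\Theta_n^*-\Theta_t^*|^2]\le C(1/t-1/n)$ for $t\le n$. The efficiency of $(T_n)$ therefore gives $\sqrt n(T_{t_{j(n)}}-\Theta_n^*)\to0$ in probability. Together with \eqref{track2}, this shows that $(\Theta_n)$ is efficient.
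\end{proof}

\section{Lower error estimates for the SGD method}\label{s:low}

We first convert the barrier of Lemma~\ref{smooth} into a bounded Lyapunov function which tolerates perturbations of the noise. Centered at the minimizer, it gives Proposition~\ref{low1}. Centered at a moving point, it gives Proposition~\ref{low2}.

\subsection{A bounded Lyapunov function}

In this subsection we write $s=\min\{1,g/[y]\}$.

\begin{lemma}\label{phi}
Let $\mu\in\M$ and $0<q<\p(\mu)$. Then there are $\phi\in C^2(\R^d)$, $\kappa>0$, and $r_0\in(0,1/2)$ such that
\begin{enumerate}[(i)]
\item $\phi(y)\asymp[y]^{-q}$ and $|D^k\phi(y)|\le C[y]^{-q-k}$ for $k=1,2$,
\item $\phi(y)=\phi(0)-\kappa|y|^2$ for $|y|\le2r_0$,
\item $\langle y,\nabla\phi(y)\rangle\le-c\min\{1,|y|^2\}\phi(y)$, and
\item $P_g\phi(y)\le(1-cs^2)\phi(y)$ for all $y\in\R^d$, $g\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{phi}]
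Normalize the function $W$ from Lemma~\ref{smooth} so that $W(y)\le1$ for $|y|\ge1$. Let $\chi$ be smooth, concave, and nondecreasing, with $\chi(t)=t$ on $[0,1]$ and $\chi$ constant on $[2,\infty]$. Then $\phi_0=\chi\circ W$ satisfies (i), is constant near $0$, and is nonincreasing along rays. For $|y|\ge1$ it satisfies (iii) and (iv), because $\phi_0\le W$ with equality there. Jensen's inequality gives $P_g\phi_0\le\phi_0$ everywhere. By Lemma~\ref{negmom} there is $g_0$ such that $P_g\phi_0(y)\le\phi_0(y)/2$ for $|y|\le1$ and $g\ge g_0$.

Let $\zeta\ge0$ be smooth, compactly supported, and nonincreasing along rays, with $\zeta(y)=\zeta(0)-|y|^2$ for $|y|\le1+g_0L$. For $|y|\le1$ and $g\le g_0$ we have $P_g\zeta(y)-\zeta(y)=-g^2\E[|Z|^2]$. For all $y$ and $g$ we have $P_g\zeta(y)-\zeta(y)\le Cs^2[y]^{-q}$, by Taylor's formula if $g\le[y]/(2L)$ and by Lemma~\ref{negmom} otherwise. Hence $\phi=\phi_0+\kappa\zeta$ satisfies (i)--(iv) for small $\kappa$.
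\end{proof}

\begin{lemma}\label{perturb}
In the situation of Lemma~\ref{phi}, let $Z,\tilde Z,\Delta$ be possibly dependent random vectors. Assume that $Z$ has law $\mu$, that $\tilde Z$ has a density bounded by $L$, and that
\[
|\tilde Z-Z|\le\varepsilon\le1,\qquad\E[\Delta]=0,\qquad|\Delta|\le\omega\le1/4 .
\]
Then for all $y\in\R^d$ and $g\ge0$ it holds that
\[
\E[\phi(y+g\tilde Z+\Delta)]\le(1-cs^2+C\varepsilon^2+C\omega^2)\phi(y).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{perturb}]
Lemma~\ref{phi}(i) implies that
\[
|\phi(u)-\phi(v)|\le C|u-v|\big([u]^{-q-1}+[v]^{-q-1}\big).
\]
Indeed, use the gradient bound if $|u-v|\le\frac12\min\{[u],[v]\}$, and the bound on $\phi$ otherwise. Since $q+1<d$ by Lemma~\ref{easy}(i), Lemma~\ref{negmom} gives
\[
\big|\E[\phi(y+g\tilde Z)]-P_g\phi(y)\big|\le C\varepsilon g\max\{[y],g\}^{-q-1}\le C\varepsilon s\phi(y).
\]
Moreover, $\E[|\nabla\phi(y+g\tilde Z)-\nabla\phi(y)|]\le Cs\phi(y)$. This follows from the mean value theorem if $g\le[y]/(4L)$, and from Lemma~\ref{negmom} otherwise. Taylor's formula and $\E[\langle\nabla\phi(y),\Delta\rangle]=0$ thus give
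\[
\E[\phi(y+g\tilde Z+\Delta)-\phi(y+g\tilde Z)]\le C(\omega s+\omega^2)\phi(y).
\]
Combine these estimates with Lemma~\ref{phi}(iv) and Young's inequality.
\end{proof}

\begin{lemma}\label{far}
Assume Setting~\ref{setting} and \eqref{dens}, and let $q\in(0,d)$. If $|\theta-\vartheta|>1/L$ and $|T-\vartheta|\le1/(4L)$, then $\E[|\theta-gG(\theta,X_1)-T|^{-q}]\le C$ for all $g\ge0$, with $C$ independent of $\theta$ and $T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{far}]
If $g\le1/(4L^2)$, then $g|G(\theta,X_1)|\le2gL^2|\theta-\vartheta|\le|\theta-\vartheta|/2$, so the new point is at distance at least $1/(4L)$ from $T$. For larger $g$ use the first bound in Lemma~\ref{negmom}.
\end{proof}

\subsection{Lower estimates for the distance to the minimizer}

\begin{prop}\label{low1}
Assume Setting~\ref{setting} and \eqref{dens}, and let $q\in(0,2]$ satisfy $q<\p(\mu)$. Then for all $\gamma\in\A$, $n\in\N$, $\delta>0$ it holds that $\P(|x_n|\le\delta)\le Cn\delta^q$. In particular, $e_n\ge cn^{-1/q}$.
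\end{prop}

\begin{proof}[Proof of Proposition~\ref{low1}]
We claim that
\[
\E[\phi(x_k/\delta)\mid\F_{k-1}]\le\phi(x_{k-1}/\delta)+C\delta^q .
\]
If $|x_{k-1}|>1/L$, this follows from Lemma~\ref{far} with $T=\vartheta$. Otherwise apply Lemma~\ref{perturb} conditionally, with $y=x_{k-1}/\delta$, $g=\gamma_k/\delta$, $\tilde Z=-G(\Theta_{k-1},X_k)$, $\varepsilon=L|x_{k-1}|$, and $\Delta=0$. The increase is at most $C|x_{k-1}|^2\phi(x_{k-1}/\delta)\le C|x_{k-1}|^{2-q}\delta^q\le C\delta^q$.

Since $x_0\ne0$, summation gives $\E[\phi(x_n/\delta)]\le Cn\delta^q$, and Markov's inequality gives the first assertion. For the second, choose $\delta$ with $Cn\delta^q=1/2$.
\end{proof}

\subsection{Lower estimates for the distance to an efficient estimator}

\begin{prop}\label{low2}
Item~\eqref{i4} of Theorem~\ref{intro} holds.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{low2}]
Let $\phi$ be given by Lemma~\ref{phi} with $q=2$. It suffices to prove the bound $C\delta^\eta$ when $C_0n^{-1/2}\le\delta\le1$, for a large constant $C_0$. We shall choose first $\Lambda\ge1$, then $\eta\in(0,1]$, and finally $C_0$. For $0\le k\le n$ put
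\[
T_k=\vartheta+\frac1nH^{-1}\sum_{i=1}^kZ_i,\qquad
a_k^2=\frac{\delta^2}n+\frac{\Lambda(n-k)}{n^2},\qquad
V_k=a_k^{-\eta}\phi\Big(\frac{\Theta_k-T_k}{a_k}\Big).
\]
Then $T_n=\Theta_n^*$. Our aim is the inequality
\begin{equation}\label{super}
\E[V_k\mid\F_{k-1}]\le V_{k-1}+Ca_k^{-\eta}\big(a_k^2+|T_{k-1}-\vartheta|^2\big).
\end{equation}
Fix $k\ge1$, condition on $\F_{k-1}$, and write
\[
y=\frac{\Theta_{k-1}-T_{k-1}}{a_k},\qquad g=\frac{\gamma_k}{a_k},\qquad\tau=\frac1{na_k}\le\frac1{C_0},\qquad\varepsilon=L|x_{k-1}|.
\]
Then $y':=(\Theta_k-T_k)/a_k=y+g\tilde Z+\Delta$, where $\tilde Z=-G(\Theta_{k-1},X_k)$ and $\Delta=-\tau H^{-1}Z_k$. For large $C_0$ we have $|\Delta|\le C\tau\le1/4$.

\emph{Step 1: the case $\varepsilon>1$.} If $|T_{k-1}-\vartheta|>1/(4L)$, then \eqref{super} holds because $\phi$ is bounded. Otherwise it follows from $\phi(y')\le Ca_k^2|\Theta_k-T_{k-1}|^{-2}$ and Lemma~\ref{far}.

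\emph{Step 2: one step for $\varepsilon\le1$.} We claim that there are $c_1,C_1>0$, independent of $\Lambda$ and $\eta$, such that
\begin{equation}\label{cases}
\frac{\E[\phi(y')]}{\phi(y)}\le1+C\varepsilon^2+
\begin{cases}C_1\tau^2&\text{if }|y|>r_0,\\-c_1\tau^2&\text{if }|y|\le r_0.\end{cases}
\end{equation}
The first case is Lemma~\ref{perturb}. That lemma also gives the second case when $g\ge K\tau$ for a large fixed $K$, since then $s\ge K\tau/2$ provided that $C_0\ge K$.

Now let $|y|\le r_0$ and $g<K\tau$. For large $C_0$ we have $|y'|\le2r_0$. Because $\operatorname{Cov}(Z_1)$ is positive definite and $H$ is not a multiple of the identity,
\[
b:=\min_{u\in\R}\E\big[|uZ_1-H^{-1}Z_1|^2\big]>0 .
\]
Thus $\E[|y'-y|^2]\ge b\tau^2/2-g^2\varepsilon^2$, while $|\E[y'-y]|\le g\varepsilon$. By Lemma~\ref{phi}(ii),
\[
\E[\phi(y')]-\phi(y)\le\kappa\big(K\tau\varepsilon+K^2\tau^2\varepsilon^2-b\tau^2/2\big)\le C\varepsilon^2-\kappa b\tau^2/4 .
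\]
This proves \eqref{cases}.

\emph{Step 3: the change of scale.} Let $\lambda=a_{k-1}/a_k=(1+\Lambda\tau^2)^{1/2}$, so that $a_k^\eta V_{k-1}=\lambda^{-\eta}\phi(y/\lambda)$. If $C_0^2\ge\Lambda$, then $\lambda\le2$ and $\Lambda\tau^2/4\le\ln\lambda\le\Lambda\tau^2/2$. Lemma~\ref{phi}(iii) gives $\phi(y/\lambda)\ge\phi(y)$ for all $y$. For $|y|>r_0$ it gives $\phi(y/\lambda)\ge\lambda^{c_2}\phi(y)$, where $c_2>0$ depends only on $\phi$.

Choose $\Lambda\ge8C_1/c_2$ and $\eta\le\min\{c_2/2,\,2c_1/\Lambda\}$. Then $a_k^\eta V_{k-1}$ is at least $(1+C_1\tau^2)\phi(y)$ if $|y|>r_0$, and at least $(1-c_1\tau^2)\phi(y)$ otherwise. So for $\varepsilon\le1$, \eqref{cases} yields
\[
\E[V_k\mid\F_{k-1}]\le V_{k-1}+Ca_k^{-\eta}\varepsilon^2\phi(y).
\]
Since $\varepsilon\le L(a_k|y|+|T_{k-1}-\vartheta|)$ and $[y]^2\phi(y)\le C$, this proves \eqref{super}.

\emph{Step 4: summation.} We have $a_k^2+\E[|T_{k-1}-\vartheta|^2]\le C/n$ and $a_k^2\ge(n-k+1)/n^2$. Hence \eqref{super} gives
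\[
\E[V_n]\le Ca_0^{-\eta}+\frac Cn\sum_{k=1}^na_k^{-\eta}\le Cn^{\eta/2}.
\]
On the event $\{\sqrt n|\Theta_n-\Theta_n^*|\le\delta\}$ we have $V_n\ge c\delta^{-\eta}n^{\eta/2}$. Markov's inequality gives the bound $C\delta^\eta$.
\end{proof}

\subsection{Main result of this article}\label{s:main}

We now put the upper and the lower error estimates side by side.

\begin{theorem}\label{main}
Assume Setting~\ref{setting} and \eqref{dens}. Then
\begin{enumerate}[(i)]
\item if $\p(\mu)>2$, there are $c,C>0$ such that $cn^{-1/2}\le e_n\le Cn^{-1/2}$ for all $n\in\N$,
\item if $0<\p(\mu)\le2$, then for every $\varepsilon>0$ there are $c,C>0$ such that for all $n\in\N$ it holds that
\[
cn^{-1/\p(\mu)-\varepsilon}\le e_n\le Cn^{-1/\p(\mu)+\varepsilon},
\]
and
\item if $\p(\mu)=0$, then $e_n$ decays faster than every power of $n$, and if $\mu\in\Op$, it decays at least exponentially.
\end{enumerate}
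Moreover, for every $d\ge4$, $\alpha>0$, and $r\in[1/2,\infty]$ there is a law of $X_1$ with compact support and bounded density such that the loss $F(\theta,x)=\frac\alpha2|\theta-x|^2$ has $\lim_{n\to\infty}(-\ln e_n)/\ln n=r$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{low1} gives the lower bounds, with $q=2$ in (i) and with $q$ close to $\p(\mu)$ in (ii). Lemma~\ref{drift} gives the upper bound in (i).

For $p\in(\p(\mu),d)$, Proposition~\ref{alt} provides $N$ with $\val_{\pi(p,N)}(\mu)\ge3$. Proposition~\ref{steer} with $\nu=\mu$ and $T=\vartheta$ then gives $e_n\le C(\lceil\ln n\rceil^9/n)^{1/p}$ for large $n$. For the remaining $n$ use $e_n\le|\xi-\vartheta|$. Letting $p\downarrow\p(\mu)$ gives the polynomial upper bounds in (ii) and (iii). The exponential bound is Proposition~\ref{exp}.

For the last assertion, use Proposition~\ref{values}(v) to find $\mu\in\M$ with $\p(\mu)=1/r$, and let $\alpha(X_1-\vartheta)$ have law $\mu$. Then $G(\theta,x)=\alpha(\theta-x)$ satisfies \eqref{ass} and \eqref{dens} for $x$ in the support of $X_1$ and large $L$.
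\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro}]
Item~\eqref{i1} follows from Theorem~\ref{main}. Item~\eqref{i2}, with the set $\Op\cap\M$, follows from \eqref{lip} and Propositions~\ref{values}(iv) and~\ref{exp}. Items~\eqref{i3} and~\eqref{i4} are Propositions~\ref{eff} and~\ref{low2}.
\end{proof}

\end{document}
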